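# How Much Instability Do Rich Diversity Requirements Force? Fibonacci Bounds for the Mechinot Preference Language

Claude

*Autonomous unpublished manuscript*

**Abstract.** When programs impose intersecting maximum quotas and minimum targets, as in the Israeli "Mechinot" match, a stable matching need not exist. We ask how many candidates must belong to blocking pairs if no quota or target may be changed. Suppose that programs use the two-pass Mechinot choice rule, that at most $h$ of them violate substitutability or the law of aggregate demand, and that each of these distinguishes at most $T\ge3$ types of candidates. We show that the worst-case answer lies between $hF_{T-2}$ and $2hTF_{T+2}$, where $F_k$ is the $k$th Fibonacci number. It is therefore bounded independently of the number of candidates, and its exponential growth rate in $T$ is the golden ratio. The answer is polynomial in $T$ if each candidate belongs to at most two populations per program, and exponential already for three. By contrast, honoring every "sure thing," as the deployed mechanism does, can force a constant fraction of all candidates to block.

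## 1 Background

Since 2018, candidates have been assigned to Israeli gap-year programs by a centralized match designed by Gonczarowski, Kovalio, Nisan, and Romm (2019), henceforth GKNR. A program in this market cares about the composition of its group along several lines at once, such as gender, religiousness, region, and high school. These requirements create complementarities between candidates, and a stable matching may fail to exist. GKNR therefore ran deferred acceptance (DA), repaired its outcome heuristically, and counted the blocking pairs that remained.

The counts were very small. In three successive years, with between 2,580 and 3,117 candidates submitting preferences, they report 9, 9, and 5 blocking pairs, apart from artifacts of tie-breaking.

This raises a question about the preference language itself. How much instability can it force? One might expect the answer to grow with the market, since a single vacant slot can be claimed by arbitrarily many candidates, and filling it opens vacancies elsewhere. We show that it does not grow, so long as the number of ill-behaved programs and the number of distinctions that each of them draws are fixed. We also determine how it depends on these two numbers, up to a factor linear in the second.

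## 2 Choosing a Measure of Instability

We count *blocking candidates*, meaning candidates who belong to at least one blocking pair. This is one of the measures used by GKNR. If each candidate lists at most $\ell$ programs, it is within a factor of $\ell$ of the number of blocking pairs. Our upper bounds have a stronger form: they identify a small set of candidates whose removal leaves a market with an exactly stable matching.

Earlier work responds to nonexistence in three main ways. The first restricts the populations. Huang (2010) and GKNR obtain existence results for laminar populations, with restrictions on the minimum requirements. Without laminarity, deciding existence is hard (Huang, 2010; see also Chen, Ganian, and Hamm, 2020).

The second changes the constraints. Nguyen and Vohra (2018, 2019) and Csáji (2025) round fractional solutions to matchings that are stable for slightly perturbed constraints. This does not bound the instability under the reported constraints. In our lower-bound example, removing one slot restores stability, yet with that slot present exponentially many candidates must block.

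The third passes to large markets. Azevedo and Hatfield (2018) and Che, Kim, and Kojima (2019) prove existence with a continuum of workers. The latter deduce approximate stability in large finite markets, with an error that vanishes relative to market size. For the choice functions studied here, we obtain a bound that holds in every finite market and does not depend on the number of candidates.

Counting blocking pairs is familiar from the roommates problem (Abraham, Biró, and Manlove, 2006), as is removing agents to restore stability (Tan, 1990). The closest precedent in spirit may be the approximate cores of Kaneko and Wooders (1982), which rest on leaving out boundedly many players of a replicated game. Players of one type are interchangeable there. Here they are strictly ranked, differently by each program, and have arbitrary preferences.

## 3 Almost-Stable Matchings and a Fibonacci Barrier

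We use the model of GKNR. There are finitely many candidates and programs, and each candidate strictly ranks some of the programs. Each program reports a strict ranking of the candidates acceptable to it, together with a family of *populations*, which are sets of these candidates. We delete a program from the list of any candidate whom it does not rank.

A population may carry a *maximum quota* and a *minimum target*. Both are nonnegative integers, and we call both *constraints*. The number of slots is a quota on the set of all ranked candidates. A constraint is *saturated* once at least that many members of its population have been chosen. Two candidates have the same *type* at a program if they belong to the same populations of that program. Types at different programs may be unrelated.

The *two-pass rule* (GKNR's Algorithm 1) turns a report into a choice function. Given a set of candidates, it scans them twice in ranking order. In the first pass it chooses a candidate if none of her quotas is saturated and at least one of her targets is unsaturated. In the second pass it chooses any remaining candidate none of whose quotas is saturated.

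Write $C_m$ for the choice function of program $m$. A matching $\mu$ is *individually rational* if candidates are assigned only to programs they list and $C_m(\mu(m))=\mu(m)$ for every $m$. A pair $(c,m)$ *blocks* $\mu$ if $c$ prefers $m$ to her assignment and $c\in C_m(\mu(m)\cup\{c\})$. An individually rational matching with no blocking pair is *stable*.

Call a program *regular* if its choice function is substitutable and satisfies the law of aggregate demand and irrelevance of rejected contracts (IRC). GKNR show that a program is regular if its populations are laminar and those with positive targets are pairwise disjoint. An *$(h,T)$-market* is one in which all programs use the two-pass rule, at most $h$ are not regular, and each of these has at most $T$ types. The numbers of candidates, regular programs, and populations are unrestricted, as are the values of the constraints.

Let $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$, and let $\varphi=(1+\sqrt5)/2$.

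**Theorem 1.** *Let $h\ge1$ and $T\ge3$.*

*a. Every $(h,T)$-market has a set of at most $2hTF_{T+2}$ candidates whose removal leaves a market with a stable matching. In the original market this matching is individually rational, and only removed candidates can block it.*

*b. In some $(h,T)$-market, every individually rational matching has at least $hF_{T-2}$ blocking candidates. This market has no targets, and each candidate lists at most two programs.*

The two bounds differ by a factor of at most $16T$. All proofs are given in Appendix A.

Part a follows from a more general theorem that does not mention populations. Call a choice function $C$ *$T$-typed* if it satisfies IRC and the acceptable candidates can be partitioned into at most $T$ linearly ordered classes such that

$$r\in X\setminus C(X)\ \text{ and }\ r'\text{ follows }r\text{ in its class}\quad\Longrightarrow\quad r'\notin C(X\cup\{r'\}).\tag{1}$$

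Say that $C$ has *sensitivity* at most $L\ge1$ if $|C(X\cup\{c\})\,\triangle\,C(X)|\le L$ for all $X$ and $c$. Dong, Garg, and Dean (2026) use a similar quantity to study the predictability of admissions.

**Theorem 2.** *Suppose that all programs are regular except for at most $h$, whose choice functions are $T$-typed and have sensitivity at most $L$. Then removing some set of at most $2hTL$ candidates leaves a market with a stable matching.*

The proof uses cutoffs, as do Azevedo and Leshno (2016) and Kamada and Kojima (2024), with one cutoff for each type at each irregular program. We do not try to clear the market. Instead, we look for cutoffs at which every type with a binding cutoff is slightly oversubscribed. By (1), a single rejected applicant then certifies that nobody of her type below the cutoff can block. A cubical form of Sperner's lemma finds such cutoffs close to others at which the oversubscription disappears. Bounded sensitivity then implies that there are few rejected applicants, and these are the candidates we remove.

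**Theorem 3.** *For any report with at most $T$ types, the two-pass rule is $T$-typed and has sensitivity at most $F_{T+2}$.*

To prove this we trace two runs of the rule in parallel, as GKNR do for laminar populations. In their setting, a new candidate displaces at most one other. In general, a displaced candidate frees room under several quotas, those who take this room displace still more, and so on. We order the types so that each type's gain is at most the total loss of the earlier types, and vice versa. This gives the Fibonacci recursion.

For Theorem 1b we make the recursion exact, using a triangular 0–1 matrix whose inverse has Fibonacci entries (cf. Graham and Sloane, 1984). One program then acts as an amplifier, and a second program feeds its output back with the opposite sign. A balanced outcome would require a fractional input. Long waiting lists prevent a matching from adjusting the intermediate stages cheaply.

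## 4 Dealing with Other Preference Reports

Exponential growth requires candidates who belong to several populations. The next theorem says how many. In it, the quota on the total number of slots does not count as a population.

**Theorem 4.** *Let $h\ge1$ and $T\ge4$.*

*a. If each candidate belongs to at most two populations of each irregular program in an $(h,T)$-market, then removing $O(hT^3)$ candidates leaves a market with a stable matching.*

*b. There is an $(h,T)$-market in which each program's populations form at most three families of pairwise-disjoint sets, and every individually rational matching has at least $h\,2^{\lfloor(T-1)/3\rfloor}$ blocking candidates.*

Thus constraints on two attributes, such as region and religiousness, force only polynomial instability. A third attribute can make it exponential, if each value of an attribute may have its own quota.

Theorem 2 also applies beyond the two-pass rule. GKNR's alternative rule (their Algorithm 2) always considers next a candidate with the most unsaturated targets, breaking ties by rank. The *greedy resource rule*, studied for refugee resettlement by Ehlers and Yenmez (2026), scans the ranking once and accepts each applicant whose vector of nonnegative requirements fits within the remaining resources. For this rule, a type is a requirement vector.

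**Theorem 5.** *Suppose that all programs are regular except for at most $h$, each with at most $T$ types.*

*a. If each of these uses the two-pass rule or the alternative rule and has at most $p$ constraints, then removing at most $2hTF_{p+2}$ candidates leaves a market with a stable matching.*

*b. If each uses the greedy resource rule, and any two positive requirements for the same resource differ by a factor of at most an integer $w$, then removing at most $2hT(w+1)^T$ candidates suffices.*

## 5 The Price of a Sure Thing

It is natural to ask whether DA, suitably repaired, achieves bounds of this kind. One of its incentive guarantees prevents this.

A program is a *sure thing* for a candidate if it chooses her from every set that contains her. A matching *honors sure things* if every candidate who lists a sure thing is assigned to it or to a program she prefers. GKNR prove that DA has this property (their Theorem 4b), and note that their improvement stages preserve it.

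**Theorem 6.** *For every $N\ge1$ there is a $(1,3)$-market with two programs, $7N$ candidates, and no targets, in which:*

- *some individually rational matching has exactly one blocking pair;*
- *every individually rational matching that honors sure things has at least $N$ blocking candidates.*

No further improvement stage can therefore give a worst-case bound independent of market size while keeping both the quotas and the sure-thing guarantee.

Overall, the language of GKNR cannot force instability that grows with the number of candidates when $h$ and $T$ are fixed, but the language together with guaranteed slots can. These are worst-case statements, and the upper bounds are too large to account for the observed counts numerically. The matching of Theorem 1a can be found with at most $(n+1)^{hT}$ runs of DA, where $n$ is the number of candidates, and we claim no incentive property for this procedure. We leave open whether the factor $T$ in Theorem 1a is needed, and whether the factor $T\le 2^p$ in Theorem 5a can be replaced by a polynomial in $p$.

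## References

D. J. Abraham, P. Biró, and D. F. Manlove. "Almost stable" matchings in the roommates problem. *Approximation and Online Algorithms*, LNCS 3879, 2006.

O. Aygün and T. Sönmez. Matching with contracts: Comment. *American Economic Review*, 103(5), 2013.

E. M. Azevedo and J. W. Hatfield. Existence of equilibrium in large matching markets with complementarities. Working paper, 2018.

E. M. Azevedo and J. D. Leshno. A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 124(5), 2016.

Y.-K. Che, J. Kim, and F. Kojima. Stable matching in large economies. *Econometrica*, 87(1), 2019.

J. Chen, R. Ganian, and T. Hamm. Stable matchings with diversity constraints: Affirmative action is beyond NP. arXiv:2001.10087, 2020.

G. Csáji. Near-feasible solutions to complex stable matching problems. arXiv:2502.02503, 2025.

E. Dong, N. Garg, and S. Dean. Capacity constraints make admissions processes less predictable. arXiv:2601.11513, 2026.

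L. Ehlers and M. B. Yenmez. Priority blockers: Welfare and incentives in matching under general constraints. arXiv:2609.25481, 2026.

Y. A. Gonczarowski, L. Kovalio, N. Nisan, and A. Romm. Matching for the Israeli "Mechinot" gap-year programs: Handling rich diversity requirements. arXiv:1905.00364, 2019. Version of August 2020.

R. L. Graham and N. J. A. Sloane. Anti-Hadamard matrices. *Linear Algebra and its Applications*, 62, 1984.

J. W. Hatfield and P. R. Milgrom. Matching with contracts. *American Economic Review*, 95(4), 2005.

C.-C. Huang. Classified stable matching. *Proceedings of SODA*, 2010.

Y. Kamada and F. Kojima. Fair matching under constraints: Theory and applications. *Review of Economic Studies*, 91(2), 2024.

M. Kaneko and M. H. Wooders. Cores of partitioning games. *Mathematical Social Sciences*, 3(4), 1982.

H. W. Kuhn. Some combinatorial lemmas in topology. *IBM Journal of Research and Development*, 4(5), 1960.

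T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. *American Economic Review*, 108(11), 2018.

T. Nguyen and R. Vohra. Stable matching with proportionality constraints. *Operations Research*, 67(6), 2019.

J. J. M. Tan. A maximum stable matching for the roommates problem. *BIT*, 30, 1990.

## A Proofs

### Proof of Theorem 2

We use two known results.

**Regular markets** (Hatfield and Milgrom, 2005; Aygün and Sönmez, 2013). *If all programs are regular, then candidate-proposing DA, run one proposal at a time in any order, ends in a stable matching. All stable matchings leave the same candidates unassigned.*

**Cubical Sperner lemma** (Kuhn, 1960). *Let $n,d\ge1$. At each $\tau\in\{0,\dots,n\}^d$, declare each coordinate open or closed, so that $j$ is open if $\tau_j=0$ and closed if $\tau_j=n$. Then there are points $\tau^0,\dots,\tau^d$, with consecutive points differing by one in a single coordinate, such that all coordinates are closed at one of the points and each coordinate is open at one or more of them.*

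(These points form a completely labeled simplex, where a point is labeled by its first open coordinate, with an extra label if it has none.)

Let $n$ be the number of candidates. Index the classes of all irregular programs by $j=1,\dots,d$, so that $d\le hT$. We may assume $n,d\ge1$. Given $\tau\in\{0,\dots,n\}^d$, call the first $\tau_j$ members of class $j$ *eligible* at the corresponding program. If the class has fewer members, all are eligible.

A candidate's *fallback* is her favorite listed irregular program at which she is eligible, or being unassigned if there is none. Let $M_\tau$ be the market consisting of the regular programs, in which each candidate lists only those that she prefers to her fallback. Let $U_\tau$ be the set left unassigned by its stable matchings. For each irregular $m$, put

$$D_m(\tau)=\{c\in U_\tau:\text{the fallback of }c\text{ is }m\},\qquad R_m(\tau)=D_m(\tau)\setminus C_m(D_m(\tau)).$$

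**Moving one cutoff.** Let $\tau'$ be obtained by increasing one coordinate of $\tau$ by one. We claim that

$$\sum_m|D_m(\tau)\,\triangle\,D_m(\tau')|\le2.\tag{2}$$

At most one candidate $c$ changes her fallback, and if none does there is nothing to prove. Her list in $M_{\tau'}$ is an initial segment of her list in $M_\tau$. If $c\in U_\tau$, then a stable matching of $M_\tau$ is stable in $M_{\tau'}$. If $c\notin U_{\tau'}$, then a stable matching of $M_{\tau'}$ is stable in $M_\tau$. In both cases $U_\tau=U_{\tau'}$ and only $c$ can move, so (2) holds.

Otherwise $c\in U_{\tau'}\setminus U_\tau$. A stable matching of $M_{\tau'}$ remains stable when $c$ is deleted, so the unassigned set of the market without $c$ is $U_{\tau'}\setminus\{c\}$. Run DA in $M_\tau$, holding $c$ back until all others are done. At that point the members of $U_{\tau'}\setminus\{c\}$ have exhausted their lists, and the other candidates apart from $c$ are held by programs.

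By the law of aggregate demand, each further proposal causes at most one rejection. So at most one candidate is proposing at any time, and at most one more ends unassigned. Thus $U_\tau$ is obtained from $U_{\tau'}$ by deleting $c$ and adding at most one candidate. This proves (2).

Adding a candidate to a set changes the rejected set in at most $L$ elements. Indeed, if she is rejected then by IRC she is the only change, and otherwise every change in the rejected set is also a change in the chosen set. Let $e_j(\tau)$ be the number of members of class $j$ in the set $R_m(\tau)$ of its program. By (2),

$$\sum_j|e_j(\tau)-e_j(\tau')|\le2L.\tag{3}$$

**Choosing the cutoffs.** Declare $j$ closed at $\tau$ if $e_j(\tau)\ge1$ or $\tau_j=n$, and open otherwise. If $\tau_j=0$ then $e_j(\tau)=0$, so the lemma applies. Let $\tau^0,\dots,\tau^d$ be the points it gives, and let $\tau^*$ be one at which all coordinates are closed. Each $e_j$ vanishes at one of the points, so (3) gives

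$$\sum_je_j(\tau^*)\le\sum_j\sum_{i=1}^d|e_j(\tau^i)-e_j(\tau^{i-1})|\le2dL.$$

Hence $Z=\bigcup_mR_m(\tau^*)$ has at most $2hTL$ members.

**The matching.** Write $D_m=D_m(\tau^*)$. Let $\mu$ agree with a stable matching of $M_{\tau^*}$ on the regular programs, and let $\mu(m)=C_m(D_m)$ for irregular $m$. The sets $D_m$ are disjoint subsets of $U_{\tau^*}$, so $\mu$ is a matching. It leaves $Z$ unassigned, and it is individually rational by IRC.

Suppose that $c\notin Z$ prefers $m$ to her assignment. Her assignment is at least as good as her fallback, so she also prefers $m$ to her fallback. If $m$ is regular, then she lists it in $M_{\tau^*}$, and so $(c,m)$ does not block.

If $m$ is irregular, then she is not eligible there, so her class $j$ at $m$ has $\tau^*_j<n$. Since $j$ is closed, some $r\in R_m(\tau^*)$ belongs to this class. As $r$ is eligible, she precedes $c$. By (1), $c\notin C_m(D_m\cup\{c\})$. IRC now gives $C_m(D_m\cup\{c\})=\mu(m)$, and then $C_m(\mu(m)\cup\{c\})=\mu(m)$. So $(c,m)$ does not block. ∎

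### Proof of Theorem 3

**Lemma 1.** *Let $z_0,\dots,z_k$ be integers with $|z_0|\le1$. Suppose that for each $j\ge1$, $|z_j|$ is at most the sum of the absolute values of the earlier terms of opposite sign. Then $\sum_j|z_j|\le F_{k+2}$.*

*Proof.* Consider the sums of the positive parts and of the negative parts of $z_0,\dots,z_j$. We show by induction that each is at most $F_{j+1}$ and that their total is at most $F_{j+2}$. This holds for $j=0$. The next term increases one sum by at most the other. So each new sum is at most $F_{j+2}$, and the new total is at most $F_{j+2}+F_{j+1}$. ∎

Let each pass of the rule have one *step* for every ranked candidate. Nothing happens at a step whose candidate is absent or already chosen. *Time $t$* is the moment after step $t$, and time $0$ is the start.

A saturated constraint stays saturated, and saturation never helps a candidate to be chosen. Therefore, when a candidate is chosen, all present higher-ranked candidates of her type have already been chosen. Also, a candidate has no effect on the run until she is chosen.

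The second fact gives IRC. For (1), suppose that $r'$ is chosen from $X\cup\{r'\}$. Then $r$ was chosen earlier, while this run still agreed with the run on $X$, so $r\in C(X)$. Thus the rule is $T$-typed.

Now let $c\notin X$. Let $A$ be the run on $X\cup\{c\}$ and $B$ the run on $X$. Write $A_t,B_t$ for their chosen sets at time $t$, and $A,B$ for the final sets. Divide $X$ into at most $T$ classes by type, and let $\{c\}$ be one more class. For a class $\theta$, put $z_\theta=|A\cap\theta|-|B\cap\theta|$. Each run chooses an initial segment of each class, so

$$|A\,\triangle\,B|=\sum_\theta|z_\theta|.$$

Say that a class is *shut* in a run once one of its quotas is saturated. For each class $\theta\ne\{c\}$ with $z_\theta\ne0$, call the run that chooses more of $\theta$ its *winner*. Let $u_\theta$ be the step at which the winner last chooses a member of $\theta$. Let $v_\theta$ be the first time at which $\theta$ is shut in the other run, or $\infty$ if there is none. Define

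$$s_\theta=\min\{u_\theta,\ v_\theta+\tfrac12\}.$$

Put $\{c\}$ first, and order these classes by increasing $s_\theta$. It suffices to verify the hypothesis of Lemma 1 for this order.

Fix such a class $\theta$. Call its winner $W$ and the other run $V$. For any class $\eta$, put $\delta_\eta(t)=|V_t\cap\eta|-|W_t\cap\eta|$, and let $\delta_\eta$ be the final value. We must show that $|z_\theta|$ is at most the sum of the positive $\delta_\eta$ over earlier classes $\eta$.

**Case 1: $v_\theta<u_\theta$.** Let $P\supseteq\theta$ be a population whose quota is saturated in $V$ at time $v_\theta$. Since $W$ respects this quota, $\sum_{\eta\subseteq P}\delta_\eta\ge0$. Hence

$$|z_\theta|\le\sum_{\eta\subseteq P:\ \delta_\eta>0}\delta_\eta .$$

Each $\eta\ne\{c\}$ in this sum has winner $V$, which chooses nobody from $P$ after time $v_\theta$. So $s_\eta\le u_\eta\le v_\theta<s_\theta$, as required.

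**Case 2: $v_\theta\ge u_\theta$.** Write $u=u_\theta=s_\theta$, and let $r$ be the candidate chosen by $W$ at step $u$. Run $V$ chooses a shorter initial segment of $\theta$, so it never chooses $r$. It thus passes over her at step $u$, although $\theta$ is not shut in $V$ at time $u-1$. Therefore step $u$ lies in the first pass, and all targets of $r$ are saturated in $V$ at time $u-1$.

Since $W$ chooses $r$, one of these targets is unsaturated in $W$ at that time. Let $P$ be its population. Then $|W_u\cap P|\le|V_u\cap P|$. As $W$ chooses no member of $\theta$ after step $u$,

$$|z_\theta|\le-\delta_\theta(u)\le\sum_{\eta\subseteq P:\ \delta_\eta(u)>0}\delta_\eta(u).$$

If $\{c\}$ occurs in this sum, then its term equals its final value. Consider any other class $\eta$ in the sum. At some step $t\le u$, run $V$ chose a member of $\eta$ whom $W$ passed over. The target on $P$ was then unsaturated in $W$, so $\eta$ was shut in $W$ at time $t-1$. Consequently $\delta_\eta\ge\delta_\eta(u)>0$, the winner of $\eta$ is $V$, and $s_\eta\le t-\frac12<s_\theta$, as required.

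Lemma 1 now gives $|A\,\triangle\,B|\le F_{T+2}$. ∎

### Proof of Theorem 1

Part a follows from Theorems 2 and 3. For part b we use the following construction.

**Lemma 2.** *Let $I_j\subseteq\{0,\dots,j-1\}$ for $j=1,\dots,k$, where $k\ge2$. Define $g_0=1$ and $g_j=-\sum_{i\in I_j}g_i$, and suppose that $g=g_k\ge1$. Then there is a market with two programs $a,b$ and disjoint blocks of candidates $B_0,\dots,B_k$ in which every individually rational matching has at least $g$ blocking candidates. Apart from the numbers of slots, its only constraints are quotas of $a$ on the populations $P_j=B_j\cup\bigcup_{i\in I_j}B_i$.*

*Proof.* Set $|B_0|=2g$. For $j\ge1$, define the quota $q_j$ on $P_j$ and the size of $B_j$ by

$$q_j=1+\sum_{i<j}|B_i|,\qquad|B_j|=q_j+g.$$

Program $a$ ranks $B_0\succ B_1\succ\dots\succ B_k$ and has enough slots for everyone. Rankings within blocks are arbitrary. Define

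$$y_0(x)=x,\qquad y_j(x)=q_j-\sum_{i\in I_j}y_i(x).$$

The function $y_j$ is affine with slope $g_j$, and $0\le y_j(g)\le|B_j|$ by induction. Program $b$ ranks $B_k\succ B_0$, and its number of slots is

$$Q=|B_k|-y_k(g)+g+1.$$

Members of $B_0$ list $b\succ a$, members of $B_k$ list $a\succ b$, and all others list only $a$. Note that $a$ chooses a member of $B_0$ from every set that contains her.

Suppose that $\mu$ is individually rational and has fewer than $g$ blocking candidates. We first show that $\mu(a)$ saturates every quota $q_j$. At least $g$ members of $B_j$ are not at $a$, and $a$ is their first choice. Add one of them to $\mu(a)$ and run the rule. When she is considered, only members of $B_0,\dots,B_j$ have been chosen, so no quota $q_l$ with $l>j$ is saturated. She belongs to no $P_l$ with $l<j$. So if $|\mu(a)\cap P_j|<q_j$, then all of these candidates block, a contradiction.

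It follows that $|\mu(a)\cap B_j|=y_j(x)$ for all $j$, where $x=|\mu(a)\cap B_0|$. The number of members of $B_0\cup B_k$ who are not at $a$ is therefore

$$2g-x+|B_k|-y_k(x)=Q-1+(g+1)(g-x).\tag{4}$$

If $x\ge g$, then $b$ has a vacancy by (4). The $x$ members of $B_0$ at $a$ then block with $b$, a contradiction.

If $x\le g-1$, then (4) is at least $Q+g$, so at least $g$ members of $B_0\cup B_k$ are unassigned. Those in $B_0$ block with $a$. If $b$ holds fewer than $Q$ members of $B_k$, then those in $B_k$ block with $b$, which gives at least $g$ blocking candidates. Otherwise $b$ holds nobody from $B_0$, so $2g-x>g$ members of $B_0$ are unassigned and block with $a$. Both cases are contradictions. ∎

Take $I_j=\{i<j:j-i\text{ is odd}\}$. Then $g_1=-1$ and $g_2=1$. For $j\ge3$ we have $I_j=I_{j-2}\cup\{j-1\}$, so $g_j=g_{j-2}-g_{j-1}$. Hence $g_j=(-1)^jF_j$ for $j\ge1$.

Let $k$ be the even member of $\{T-2,T-1\}$. Program $a$ has at most $k+1\le T$ types, program $b$ is regular, and $g_k\ge F_{T-2}$. Taking $h$ disjoint copies of the market proves part b. ∎

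As claimed in Section 2, the market of Lemma 2 has a stable matching if $b$ has only $Q-1$ slots. Give $a$ its top $y_j(g)$ members of $B_j$ for each $j\ge1$. Give $b$ the rest of $B_k$ and its top $g$ members of $B_0$, and give $a$ the rest of $B_0$. Every candidate who is denied her first choice then faces a quota filled by higher-ranked candidates.

### Proof of Theorem 5

**Part a.** The alternative rule can also be written as a sequence of passes, indexed by $i=p,p-1,\dots,0$ (cf. GKNR's Algorithm 6). Pass $i$ chooses a candidate if none of her quotas is saturated and at least $i$ of her targets are unsaturated. This is equivalent because a candidate's number of unsaturated targets only falls, and a saturated quota stays saturated.

In both rules, whether a present and unchosen candidate is chosen depends only on the pass, her type, and which of her constraints are saturated. Saturation never helps her. So both rules are $T$-typed, by the argument in the proof of Theorem 3.

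Compare the runs $A$ on $X\cup\{c\}$ and $B$ on $X$. Consider a step at which exactly one run chooses a member of $X$. Call it a *catch-up* if the other run chose her earlier, and a *split* otherwise. At a split, one of her constraints is saturated in the run that passes over her and unsaturated in the run that chooses her. Charge the split to one such constraint. Every member of $A_t\,\triangle\,B_t$ other than $c$ was chosen at a split by time $t$.

Let $\gamma$ be a constraint that is charged at least once, and let $P$ be its population. Let $t=t_\gamma$ be the first time at which $\gamma$ is saturated in either run. Call this run $W$ and the other $V$. At time $t$, the number $|W_t\cap P|$ equals the value of $\gamma$. Each split charged to $\gamma$ is a later choice from $P$ by $V$, made while $\gamma$ is still unsaturated in $V$. So the number $n_\gamma$ of these splits satisfies

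$$n_\gamma\le|W_t\cap P|-|V_t\cap P|\le|W_t\setminus V_t|.\tag{5}$$

Each member of $W_t\setminus V_t$ either is $c$, in which case $W=A$, or was chosen by $W$ at a split charged to a constraint $\gamma'$ with $t_{\gamma'}<t_\gamma$.

Order the charged constraints by $t_\gamma$. Give $n_\gamma$ a positive sign if its splits are choices by $A$ and a negative sign otherwise, and put $z_0=1$ first. By (5), Lemma 1 applies, and $|A\,\triangle\,B|\le1+\sum_\gamma n_\gamma\le F_{p+2}$. Theorem 2 completes the proof.

**Part b.** A type that ceases to fit never fits again, so the rule is $T$-typed as before. Call a step *one-sided* if exactly one of the two runs chooses at it. Except at the step of $c$, this requires a type that fits in one run but not in the other.

Order the types by the first time at which they fail to fit in either run. Suppose that $\theta$ first fails at time $t$, because it requires $s>0$ units of some resource and less than that remains. Let $K$ be the number of one-sided steps by time $t$. All of these concern $c$ or earlier types. The other run has less than $s+Kws$ units of this resource left, so it chooses at most $wK$ further members of $\theta$.

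Starting from one step for $c$, each type therefore multiplies the bound on the number of one-sided steps by at most $w+1$. The sensitivity is at most $(w+1)^T$, and Theorem 2 applies. ∎

### Proof of Theorem 4

**Part a.** We bound the sensitivity, at first ignoring the number of slots. Each nonempty population contains a type, and each type lies in at most two populations. So there are $p\le4T$ constraints on nonempty populations. Use the splits and catch-ups of the previous proof, and define

$$\Phi_t=\sum_P\big||A_t\cap P|-|B_t\cap P|\big|,$$

where the sum runs over the populations.

A split lowers by one the term of the population to whose constraint it is charged, and it raises at most one other term by one. So splits do not increase $\Phi$. The choice of $c$ and each catch-up increase $\Phi$ by at most two, and all other steps leave it unchanged. By (5), at most $\Phi_{t_\gamma}$ splits are charged to $\gamma$.

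There are no catch-ups in the first pass. So $\Phi\le2$ during that pass, and it contains at most $2p$ splits. Each catch-up concerns a different candidate chosen at a first-pass split. Therefore $\Phi\le2+4p$ throughout, and at every time

$$|A_t\,\triangle\,B_t|\le K:=1+p(2+4p).$$

Restoring the number of slots simply stops each run when it is full. When the first run stops, the other has at most $K$ slots left. So the sensitivity is at most $2K=O(T^2)$, and Theorem 2 gives the claim.

**Part b.** Let $r=\lfloor(T-1)/3\rfloor$. Apply Lemma 2 with $k=3r$ and

$$I_{3i+1}=I_{3i+2}=\{3i\},\qquad I_{3i+3}=\{3i+1,3i+2\}\qquad(0\le i<r).$$

Then $g_{3i+3}=2g_{3i}$, so $g_k=2^r$. The populations $P_j$ with $j$ in a given residue class modulo $3$ are pairwise disjoint. Taking $h$ disjoint copies of the market completes the proof. ∎

### Proof of Theorem 6

Take blocks $B_0,B_1,B_2$ of sizes $2N,3N,2N$. Program $a$ ranks $B_0\succ B_1\succ B_2$, has enough slots for everyone, and has a quota of $2N$ on each of $B_0\cup B_1$ and $B_1\cup B_2$. Program $b$ ranks $B_2\succ B_0$ and has $2N+1$ slots. Members of $B_0$ list $b\succ a$, members of $B_1$ list only $a$, and members of $B_2$ list $a\succ b$. Thus $a$ is a sure thing for $B_0$, and $b$ is a sure thing for $B_2$.

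For the first claim, give $a$ its top $N+1$ members of $B_1$ and its top $N-1$ members of $B_2$. Give $b$ the rest of $B_2$ and its top $N$ members of $B_0$. Assign $N-1$ of the remaining members of $B_0$ to $a$, and leave the last one unassigned. Both quotas of $a$ are saturated and $b$ is full. The unassigned member of $B_0$ blocks with $a$. In every other case where a candidate prefers another program, one of her quotas there is filled by higher-ranked candidates. So there is exactly one blocking pair.

For the second claim, suppose that $\mu$ is individually rational, honors sure things, and has fewer than $N$ blocking candidates. Let $x_i=|\mu(a)\cap B_i|$. If $x_0+x_1<2N$, then the more than $N$ unassigned members of $B_1$ all block with $a$. So $x_0+x_1=2N$, and the second quota gives $x_2\le x_0$.

All of $B_0\cup B_2$ is assigned, so $b$ holds $4N-x_0-x_2\le2N+1$ candidates. Hence $x_0+x_2\ge2N-1$, and so $x_0\ge N$. These $x_0$ candidates would block with $b$ if it had a vacancy. So $b$ is full and $x_0+x_2=2N-1$.

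It follows that $x_2\le N-1<x_0$, and so $x_1+x_2<2N$. The at least $N+1$ members of $B_2$ at $b$ then all block with $a$, a contradiction. ∎
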